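\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A direct proof of the third-order accuracy of modified score confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence limits for a scalar parameter can be obtained by equating the score to an approximation of its quantile. Pinheiro, Ferrari and Medeiros showed that, in one-parameter models, a correction for skewness and kurtosis reduces the coverage error to $O(n^{-3/2})$. We prove this directly from the Fourier inversion formula. The proof needs neither the Edgeworth nor the Cornish--Fisher theorem, and its algebra reduces to the second and fourth moments of a normal variable. We also show that the extension to nuisance parameters stated by those authors does not hold in general.
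\end{abstract}

\section{Introduction}

A practitioner who reports a confidence interval needs its coverage to be close to the nominal level at the sample size in hand. One-sided limits based on a normal approximation typically have an error of order $n^{-1/2}$. The score function is a convenient starting point for doing better, because its cumulants can often be computed exactly.

\citet{Bartlett} corrected the score for skewness, and \citet{KSS} centered it at its approximate median. \citet{PFM} centered it at the approximate $\alpha$-quantile of \citet{CF} and obtained limits with coverage error $O(n^{-3/2})$. Their proof follows the standard route \citep[Sect.~2.5]{Hall}, which involves two expansions. The first is the Edgeworth expansion, which they quote. It is usually proved by expanding a characteristic function and applying Esseen's smoothing inequality \citep[Chap.~XVI]{Feller}; see \citet{Vershynin} for a recent account of that inequality and \citet{FangLiu} for an approach by Stein's method. The second is a Taylor expansion of the Edgeworth approximation, evaluated at the corrected quantile. It ends with a cancellation among polynomials of degree five.

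This paper gives a proof with a single expansion. The quantile correction is nonrandom, so it can be treated as a first cumulant and expanded along with the others. This has three advantages: first, no expansion of a distribution function has to be established, differentiated or inverted; second, the cancellation is a one-line calculation with $\E Z^2=1$ and $\E Z^4=3$, for $Z$ standard normal; third, no smoothing inequality is required, since it is enough to add and subtract a small positive variable.

The ingredients have a history. Our estimates for characteristic functions are the classical ones in \citet[Chap.~XVI]{Feller}, and bracketing an indicator between smoothed versions of itself is a standard device. The representation of Hermite polynomials as moments of $u+iZ$ is well known; see \citet{Withers}. Formal calculi for Cornish--Fisher coefficients were developed by \citet{HillDavis}, \citet{LeeLee} and \citet{LeeLin}. The symbolic recurrence of the last two papers, which also combines the quantile correction with the cumulants, is the closest antecedent of our algebra. Our contribution is to assemble these devices into a short proof that includes the remainder.

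Section~\ref{sec:one} states the one-parameter result and its consequences. Section~\ref{sec:nuisance} gives a counterexample to its extension to nuisance parameters, and Section~\ref{sec:conclusion} contains final comments. The complete proof is in Appendix~\ref{app:proof}.

\section{One parameter}\label{sec:one}

Let $U=U(\theta)$ be the score for a scalar parameter $\theta$ in a sample of size $n$, and let $\kappa_1,\ldots,\kappa_4$ be its cumulants. Probabilities and expectations are taken at a fixed $\theta$. As in \citet{PFM}, $\kappa_1=0$, $\kappa_2$ lies between two positive multiples of $n$, and $\kappa_3$ and $\kappa_4$ are $O(n)$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For $0<\alpha<1$, put $u=\Phi^{-1}(\alpha)$ and
\[
S=\frac{U}{\sqrt{\kappa_2}},\qquad
a=\frac{\kappa_3}{6\kappa_2^{3/2}},\qquad
b=\frac{\kappa_4}{24\kappa_2^{2}}.
\]
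In this notation the $\alpha$-quantile modified score of \citet[eq.~(1)]{PFM} is
\begin{equation}\label{score}
\widetilde U_\alpha(\theta)=\sqrt{\kappa_2}\,(S-r-u),\qquad
r=a(u^2-1)+b(u^3-3u)-a^2(2u^3-5u).
\end{equation}

Assume \emph{either} of the following conditions.
\begin{itemize}
\item[(I)] $U=X_1+\cdots+X_n$, where the $X_j$ are independent with mean zero and may depend on $n$, $\max_j\E|X_j|^5=O(1)$, and $\sup_{|t|\ge c}|\E e^{itU}|=O(n^{-2})$ for each $c>0$.
\item[(II)] $P_\theta(S\le x)=G(x)+O(n^{-3/2})$ uniformly on bounded sets, where
\[
G=\Phi-a\Phi^{(3)}+b\Phi^{(4)}+\tfrac12a^2\Phi^{(6)}.
\]
\end{itemize}
Then, uniformly for $\alpha$ in compact subsets of $(0,1)$,
\begin{equation}\label{main}
P_\theta\{\widetilde U_\alpha(\theta)\le0\}=\alpha+O(n^{-3/2}).
\end{equation}
This is the main result of \citet[eq.~(2)]{PFM}, and it is proved in Appendix~\ref{app:proof}.

\paragraph{Remark 1.} Condition (I) consists of the customary moment and Cram\'er-type assumptions, and under it we prove (\ref{main}) from first principles. Condition (II) is the Edgeworth expansion that \citet{PFM} take as their starting point. We include it so that every model covered by their argument is covered here. It plays no part in the proof under (I).

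\paragraph{Remark 2.} Some condition beyond the orders of the cumulants is needed. For Bernoulli trials with $\theta=\alpha=1/2$ and $n$ even, $\widetilde U_\alpha=U$ and the error in (\ref{main}) is $2^{-n-1}\binom{n}{n/2}\sim(2\pi n)^{-1/2}$.

\bigskip
The other accuracy statements for one parameter follow from (\ref{main}). Put $\alpha_\pm=\alpha\pm Kn^{-3/2}$, with $K$ a large constant. By uniformity, for large $n$,
\[
P_\theta(\widetilde U_{\alpha_-}\le0)<\alpha<P_\theta(\widetilde U_{\alpha_+}\le0).
\]
The differences $\widetilde U_{\alpha_\pm}-\widetilde U_\alpha$ are nonrandom and $O(n^{-1})$, so the $\alpha$-quantile of $\widetilde U_\alpha$ is $O(n^{-1})$. Moreover, for large $n$, $\widetilde U_\alpha$ is strictly decreasing in $\alpha$ on any given compact subinterval of $(0,1)$. Comparison with $\alpha_-$ shows that (\ref{main}) also holds for the event $\widetilde U_\alpha<0$.

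Suppose now that, at the levels considered, $\theta\mapsto\widetilde U_\alpha(\theta)$ has a single zero $\widetilde\theta_\alpha$, where it passes from positive to negative values. Then $\{\widetilde\theta_\alpha\le\theta\}=\{\widetilde U_\alpha(\theta)\le0\}$, and likewise with strict inequalities. Hence
\begin{equation}\label{limits}
P_\theta(\widetilde\theta_\alpha\le\theta)=\alpha+O(n^{-3/2}),
\end{equation}
and each of $(-\infty,\widetilde\theta_\alpha]$, $[\widetilde\theta_{1-\alpha},\infty)$ and $[\widetilde\theta_{1-\alpha/2},\widetilde\theta_{\alpha/2}]$ has coverage $1-\alpha+O(n^{-3/2})$.

\paragraph{Example 1.} {\it Random samples.} Let the $X_j$ be independent copies of a variable $X$ with mean zero, a density and a finite fifth absolute moment. By the Riemann--Lebesgue lemma and continuity, $\sup_{|t|\ge c}|\E e^{itX}|<1$. The supremum in (I) therefore decays geometrically, and (I) holds. This covers the exponential, normal variance and skew-normal models of \citet[Sect.~2]{PFM}.

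\section{Scalar parameter of interest and nuisance parameters}\label{sec:nuisance}

Let $\theta=(\psi,\lambda)$, with $\psi$ scalar, and let $U_P(\psi)$ be the profile score. \citet[Sect.~3]{PFM} define $\widetilde U_\alpha(\psi)$ as in (\ref{score}), with $U$ replaced by $U_P-\kappa_{1\psi}$, where $\kappa_{1\psi}$ approximates the mean of $U_P$. The other cumulants are replaced by those of the efficient score, $\kappa_{2\psi}$, $\kappa_{3\psi}$ and $\kappa_{4\psi}$. Their eq.~(9) asserts, without a separate proof, that the root $\widetilde\psi_\alpha$ satisfies the analogue of (\ref{limits}). This assertion is false in general, as (\ref{main}) itself shows.

\paragraph{Example 2.} {\it Normal variance with unknown mean.} Let $y_1,\ldots,y_n$ be independent $N(\lambda,\psi)$ variables, and put $m=n-1$ and $Q=\sum_j(y_j-\bar y)^2/\psi$. Then $Q\sim\chi^2_m$ and $U_P=(Q-n)/(2\psi)$. The parameters are orthogonal, and eq.~(6) of \citet{PFM} gives
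\[
\kappa_{1\psi}=-\frac1{2\psi},\qquad
\kappa_{2\psi}=\frac n{2\psi^2},\qquad
\kappa_{3\psi}=\frac n{\psi^3},\qquad
\kappa_{4\psi}=\frac{3n}{\psi^4}.
\]
Thus
\[
\widetilde U_\alpha(\psi)=\frac{Q-m-\sqrt{2n}\,p_n(u)}{2\psi},\qquad
p_n(u)=u+\frac{\sqrt2\,(u^2-1)}{3\sqrt n}+\frac{u^3-7u}{18n}.
\]
For large $n$ this has a single zero, with the required change of sign, and
\[
\widetilde\psi_\alpha\le\psi
\quad\Longleftrightarrow\quad
\frac{Q-m}{\sqrt{2m}}\le\sqrt{\frac nm}\,p_n(u)=p_m(u)+\frac{u}{2n}+O(n^{-3/2}).
\]
Since $p_m'=1+O(n^{-1/2})$ near $u$, the right side equals $p_m(v)$ for some $v=u+u/(2n)+O(n^{-3/2})$. The variable $(Q-m)/\sqrt{2m}$ is distributed as the standardized score of $m$ observations from $N(0,\psi)$, a model in which $u+r=p_m(u)$. Applying (\ref{main}) to that model at level $\Phi(v)$, we obtain
\[
P_\theta(\widetilde\psi_\alpha\le\psi)=\alpha+\frac{u\,\varphi(u)}{2n}+O(n^{-3/2}).
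\]
The error has exact order $n^{-1}$ for every $\alpha\ne1/2$. In a two-sided interval the errors from the two ends add.

\paragraph{Remark 3.} The variance of $U_P$ differs from $\kappa_{2\psi}$ by a term of order one, as \citet[Sect.~2.2]{KSS} point out. This moves a standardized quantile by a multiple of $u/n$, which vanishes at the median, the case they study.

\section{Concluding remarks}\label{sec:conclusion}

We obtained the third-order accuracy of the modified score limits from one expansion of a characteristic function. The proof also shows where the correction comes from. Formula (\ref{error}) below holds for any nonrandom $r=O(n^{-1/2})$, and making its leading term vanish gives, to the required order,
\[
r=a\,\E W^2+b\,\E W^3+\tfrac12a^2\,\E\{W(W^2-\E W^2)^2\},\qquad W=u+iZ.
\]
No likelihood identity other than $\E U=0$ is used. Hence (\ref{main}) holds for any unbiased estimating function that meets the assumptions of Section~\ref{sec:one}, provided that its exact cumulants are used.

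\appendix
\section{Proof of (\ref{main})}\label{app:proof}

We must show that $P_\theta(S-r\le u)=\Phi(u)+O(\delta)$, where $\delta=n^{-3/2}$. All bounds are uniform for bounded $u$; in particular, $a$ and $r$ are $O(n^{-1/2})$ and $b$ is $O(n^{-1})$. For real $t$, put $s=it$ and
\[
q(s)=as^2+bs^3-r,\qquad
g(t)=e^{-t^2/2}\bigl\{1+sq(s)+\tfrac12s^2q(s)^2\bigr\}.
\]
The first four cumulants of $S-r$ contribute $-t^2/2+sq(s)$ to the logarithm of its characteristic function, and $g$ results from keeping three terms of $e^{sq(s)}$.

We use the inversion formula in the following form. If $f$ is real and integrable, $\int f=1$ and $\chi(t)=\int e^{itx}f(x)\,\dd x$, then
\[
\int_{-\infty}^uf(x)\,\dd x-\Phi(u)
=-\frac1{2\pi}\int_{-\infty}^{\infty}e^{-itu}\,\frac{\chi(t)-e^{-t^2/2}}{it}\,\dd t
\]
whenever the last integral converges absolutely. For densities this follows from \citet{GilPelaez}, and it extends to signed $f$ by linearity.

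\paragraph{The cancellation.} Suppose that such an $f$ satisfies
\begin{equation}\label{close}
\int_{-\infty}^{\infty}\frac{|\chi(t)-g(t)|}{|t|}\,\dd t=O(\delta).
\end{equation}
Let $Z$ be standard normal and $W=u+iZ$. Then
\begin{align}
\int_{-\infty}^uf(x)\,\dd x-\Phi(u)
&=-\frac1{2\pi}\int_{-\infty}^{\infty}e^{-itu-t^2/2}\bigl\{q(s)+\tfrac12sq(s)^2\bigr\}\,\dd t+O(\delta)\nonumber\\
&=-\varphi(u)\,\E\bigl\{q(W)+\tfrac12Wq(W)^2\bigr\}+O(\delta),\label{error}
\end{align}
where the second line comes from completing the square and shifting the path of integration to $t=x-iu$, $x\in\mathbb R$. Since $\E W^2=u^2-1$ and $\E W^3=u^3-3u$, the definition of $r$ says that
\[
\E q(W)=a^2(2u^3-5u).
\]
Also, $q(W)$ equals $a(1-Z^2+2iuZ)$ plus a polynomial in $Z$ with coefficients $O(n^{-1})$. From $\E Z^2=1$ and $\E Z^4=3$,
\[
\E\bigl\{(u+iZ)(1-Z^2+2iuZ)^2\bigr\}=u(2-4u^2)+8u=-2(2u^3-5u).
\]
The expectation in (\ref{error}) is therefore $O(\delta)$. Thus (\ref{close}) implies $\int_{-\infty}^uf=\Phi(u)+O(\delta)$, and it remains to choose $f$.

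\paragraph{Under (I).} Let $V$ be a standard exponential variable independent of $S$. As $V\ge0$,
\[
P(S-r+\delta V\le u)\le P(S-r\le u)\le P(S-r-\delta V\le u).
\]
So it suffices to check (\ref{close}) for the densities of $S-r\pm\delta V$, whose transforms are
\[
\chi(t)=\frac{e^{-rs}\,\E e^{itS}}{1\mp\delta s}.
\]

The characteristic functions of the $X_j$ have uniformly bounded derivatives up to order five. On a fixed neighborhood of zero they stay within $1/2$ of $1$, so their logarithms have uniformly bounded fifth derivatives there. Apply Taylor's formula to these logarithms, sum over $j$, and note that $|\log(1\mp\delta s)|\le\delta|t|$. For a small fixed $\eta>0$ and $|t|\le\eta\sqrt n$, this gives
\[
\chi(t)=e^{-t^2/2+z},\qquad z=sq(s)+O\{\delta(|t|+|t|^5)\}.
\]
In this range $|z|$ and $|sq(s)|$ are at most $Cn^{-1/2}(|t|+|t|^3)$, and hence at most $(1+t^2)/4$ once $\eta$ is decreased so that $C\eta\le1/4$. The inequality $|e^z-1-z-z^2/2|\le|z|^3e^{|z|}$ now yields
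\[
\chi(t)-g(t)=O\{\delta(|t|+|t|^9)e^{-t^2/4}\},
\]
so this range contributes $O(\delta)$ to (\ref{close}).

For $|t|>\eta\sqrt n$, the last assumption in (I) and $\kappa_2=O(n)$ give $|\chi(t)|\le C'n^{-2}\min\{1,(\delta|t|)^{-1}\}$. On this range $\chi$ contributes $O(n^{-2}\log n)$ to (\ref{close}), and the contribution of $g$ is exponentially small. This proves (\ref{main}) under (I).

\paragraph{Under (II).} Take $f(x)=G'(x+r)$, so that $\int f=1$ and $P_\theta(S-r\le u)=\int_{-\infty}^uf+O(\delta)$. Here
\[
\chi(t)=e^{-t^2/2}e^{-rs}\bigl(1+as^3+bs^4+\tfrac12a^2s^6\bigr).
\]
Substituting $e^{-rs}=1-rs+r^2s^2/2+O(|rt|^3)$ gives $\chi(t)-g(t)=O\{\delta(|t|+|t|^9)e^{-t^2/2}\}$ for all real $t$. Hence (\ref{close}) holds, and the proof is complete. \hfill$\square$

\end{document}
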